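# Optimal loop corrections for approximate inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy can be obtained by combining message passing runs on cavity networks. The setting is the Ising model on graphs of bounded degree, with arbitrary local fields and any couplings below the tree uniqueness threshold. If $\varepsilon$ is the worst-case error of Belief Propagation on a graph, then the best error available from single cavities is $\varepsilon^2$, up to logarithmic factors. The Loop Corrected Belief Propagation algorithm of Mooij and Kappen does not reach this limit: its error can be of order $\varepsilon^{3/2}$. We give an algorithm that does reach it, at essentially the same quadratic cost. Conversely, we construct two networks that no single-cavity method can distinguish, although their marginals differ by order $\varepsilon^2$. The squaring cannot be iterated: with $k$ nested cavities the optimal exponent is of order $k$.

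## 1. Introduction

Belief Propagation (BP) computes marginals exactly on trees, and much work on approximate inference aims to reduce the error that it makes on graphs with loops. One approach is based on cavities. A variable is removed, BP estimates the correlations that remain among its neighbours, and the estimates for all variables are then reconciled. Montanari and Rizzo (2005) introduced this idea, and Rizzo et al. (2007) studied its nested versions. Mooij and Kappen (2006) gave an implementation for general factor graphs, Loop Corrected BP (LCBP). In many experiments they found its error to be roughly the square of the BP error.

There are many ways to reconcile cavity runs. This raises a question that does not depend on the implementation: *how much accuracy do the runs contain?* The square could be an accident of one algorithm, which a better use of the same kind of information would improve upon.

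Other work corrects BP by expansions. Chertkov and Chernyak (2006) wrote the partition function as a sum over generalized loops, and Welling et al. (2012) introduced a related cluster-cumulant expansion. Midha and Zhang (2025) proved convergence of a cluster expansion under a decay hypothesis on the loop weights. Mori and Tanaka (2012) proposed a determinant correction based on the zeta function of Watanabe and Fukumizu (2009), and left its justification on sparse graphs open. Higher diagrams are described heuristically by Altieri et al. (2017). Guarantees up to the uniqueness threshold come from the self-avoiding walk tree of Weitz (2006), which Ihler (2007) used to bound the BP error. Truncating that tree gives any desired accuracy, but the exponent of the resulting running time diverges at the threshold.

In this article we answer the question for Ising models. We define a class of *$k$-cavity methods*, which contains LCBP for $k=1$ and the nested schemes for larger $k$. We show that the optimal one-cavity error is the square of the BP error. The algorithm that attains it uses $O(N^2\log(N/\delta))$ operations for $N$ variables and numerical precision $\delta$, throughout the uniqueness regime. Its diagrams are the ones that the expansions above suggest. To our knowledge, the error bound and its optimality are new. The lower bound adapts the graphs of Cai, Fürer and Immerman (1992).

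Section 2 develops the algorithm and compares it with LCBP. Section 3 proves the lower bound and treats nested cavities. Section 4 discusses the scope of the results.

## 2. Theory

### 2.1 Networks and Belief Propagation

Fix $d\ge3$ and $t>0$ with $\kappa:=(d-1)t<1$. Let $G=(V,E)$ be a simple graph with $N$ vertices, degrees at most $d$ and finite girth $g$. A *network* on $G$ is a distribution
$$P(x)=\frac1Z\exp\Big(\sum_{v}\theta_vx_v+\sum_{uv\in E}J_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^V,$$
with $|\tanh J_e|\le t$ and arbitrary real fields. Write $m_i$ for the mean of $x_i$, and $\partial i$ for the Markov blanket of $i$. For an inference method $\mathcal A$, let $\mathrm{Err}_{\mathcal A}(G)$ be the supremum of $\max_i|m_i^{\mathcal A}-m_i|$ over all networks on $G$.

The size $|K|$ of a subgraph or walk is its number of edges. The *loop mass* of $G$ is
$$\varepsilon:=\max_{v}\sum_{\text{cycles }Y\ni v}t^{|Y|},\qquad\text{so that}\qquad t^g\le\varepsilon\le C\kappa^g. \tag{1}$$
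Constants $c,C>0$ depend only on $d$, $t$ and any parameter declared fixed. We write $a\lesssim b$ for $|a|\le g^Cb$. By (1), this hides a power of $\log(1/\varepsilon)$ when $\varepsilon$ is small.

The BP equations for the cavity fields are
$$h_{u\to v}=\theta_u+\sum_{w\in\partial u\setminus v}f_{uw}(h_{w\to u}),\qquad f_e(h):=\tanh^{-1}(\tanh J_e\tanh h).$$
We have
$$f_e'(h)=\frac{\tanh J_e}{1+(1-\tanh^2J_e)\sinh^2h}, \tag{2}$$
so $|f_e'|\le t$, and the higher derivatives are bounded. The equations are therefore a contraction, with a unique fixed point that is smooth in $\theta$.

Let $h_v:=\theta_v+\sum_{w\in\partial v}f_{vw}(h_{w\to v})$, so that $m_v^{\rm BP}=\tanh h_v$. Put $s_v:=1/\cosh h_v$ and $\sigma_v:=(x_v-m_v^{\rm BP})/s_v$. Under the BP beliefs, define
$$\gamma_v:=\langle\sigma_v^3\rangle=-2\sinh h_v,\qquad \rho_{uv}:=\langle\sigma_u\sigma_v\rangle .$$
Differentiating the pair belief gives $f'_{uv}(h_{u\to v})=\rho_{uv}s_u/s_v$. Together with (2), this yields
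$$\rho_{uv}^2=f'_{uv}(h_{u\to v})f'_{uv}(h_{v\to u}),\qquad|\rho_{uv}|\le\min\{t,\;Cs_us_v\}. \tag{3}$$

The Bethe approximation $Z^{\rm BP}$ satisfies $\partial\log Z^{\rm BP}/\partial\theta_i=m_i^{\rm BP}$. The loop series of Chertkov and Chernyak (2006) states that
$$\frac Z{Z^{\rm BP}}=\sum_{H\subseteq E}w(H),\qquad w(H):=\prod_{e\in H}\rho_e\prod_v\big\langle\sigma_v^{\deg_Hv}\big\rangle. \tag{4}$$
Only *generalized loops*, that is, subgraphs without vertices of degree one, contribute. A *theta graph* consists of two branch vertices joined by three internally disjoint paths.

### 2.2 Cavity methods

A message in a network with $k$ cavities carries $k+2$ indices: one for each cavity, one for the sender and one for the receiver. We allow every calculation that needs no more indices than this. The definition is a variant of the tensor languages of Geerts and Reutter (2022).

**Definition 2.1.** A *site* is a variable together with an ordering of its Markov blanket. A *table* assigns a real number to each $(k+2)$-tuple of sites of each network. Tables are generated by four rules.

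1. Take any function of the fields and couplings in the stars of the given sites, and of the coincidences among the variables that they list.
2. Permute or repeat the indices of a table.
3. Apply any function, entry by entry, to a finite or countable list of tables.
4. Sum a table over one index.

A *$k$-cavity method* is a method whose estimates form a table that depends only on the variable of the first site.

Rule 3 includes limits and stopping rules, so running time is not restricted. The orderings allow a Markov blanket to be clamped to each of its states.

LCBP with parallel updates is a one-cavity method. Its clamped BP messages have three indices, its clamped Bethe free energies are sums of such tables, and its consistency equations involve two neighbouring cavities. Likewise, the $k$-fold nested scheme is a $k$-cavity method. One-cavity methods may also multiply and invert linear response matrices.

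### 2.3 Subnetworks and self-avoiding walks

Fix a root $i$. For $S\subseteq E$, the *subnetwork* $S$ is obtained by deleting every edge $uv\notin S$ and adding the BP messages $f_{uv}(h_{v\to u})$ and $f_{uv}(h_{u\to v})$ to $\theta_u$ and $\theta_v$, respectively. Its BP fixed point is the restriction of the original one. Let $M(S)$ be its exact magnetization at $i$. Then $M(\emptyset)=m_i^{\rm BP}$ and $M(E)=m_i$.

Consider the tree of non-backtracking walks from $i$, each stopped as soon as it revisits a vertex. We call the stopped walks *lassos*. Weitz (2006) proved that $m_i$ is the root magnetization of this tree, with the inherited parameters, when each lasso leaf is clamped to a suitable sign. The sign depends only on the lasso and on a fixed ordering of the edges at each vertex.

For a set $A$ of lassos, let $\Phi(A)$ be the root magnetization when the leaves in $A$ are clamped and all other lasso leaves send their BP messages. A subtree without clamped leaves sends its BP message. Hence
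$$M(S)=\Phi(\{\text{lassos contained in }S\}). \tag{5}$$
By (2), adding a lasso $p$ to $A$ changes $\Phi(A)$ by at most $Ct^{|p|}$.

**Proposition 2.2.** $c\,\varepsilon\le\mathrm{Err}_{\rm BP}(G)\le C\varepsilon$.

*Proof.* A lasso is a path followed by an oriented cycle. Hence $\sum_pt^{|p|}\le C\varepsilon$, which gives the upper bound.

For the lower bound, let $i$ attain the maximum in (1). Take all $\tanh J_e=t$, take $\theta_i=1$, and let the other fields vanish. Then $m_i=\tanh1$ by symmetry. The cavity fields are nonnegative, and $the^{-h}\le f_e(h)\le th$ for $h\ge0$. Summing the BP equations shows that the sum of all cavity fields is at most $d/(1-\kappa)$. Unrolling the equations along the cycles through $i$ then gives $h_i-1\ge e^{-d/(1-\kappa)}\varepsilon$. Since $h_i\le C$, the result follows. ∎

Thus we can state all bounds in terms of $\varepsilon$.

### 2.4 Expansion over cores

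A *core* is a connected subgraph containing $i$ in which no vertex other than $i$ has degree one. We identify subgraphs with their edge sets and count $\emptyset$ as a core. Throughout this subsection, $L\le\nu g$ for a fixed $\nu$.

Put $\lambda:=\lfloor(g-1)/2\rfloor\ge g/4$. A non-backtracking walk of length at most $\lambda$ is determined by its endpoints.

**Lemma 2.3.** A core with at most $L$ edges contains a bounded number of lassos and generalized loops, and $\lesssim1$ non-backtracking walks of length at most $L$. The cores with $n\le L$ edges have $\lesssim1$ rooted isomorphism types, and their number is $\lesssim(d-1)^n$.

*Proof.* Such a core has at most $\nu$ edge-disjoint cycles. Erdős and Pósa (1962) showed that a graph with $|E|\ge|V|+Cr\log r$, where $r\ge2$, has $r$ edge-disjoint cycles. So the cyclomatic number of the core is bounded. Cutting it at $i$ and at its vertices of degree at least three therefore leaves a bounded number of paths, which we call *arms*.

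Lassos and generalized loops are unions of arms. A walk is determined by its length, its endpoints and every $\lambda$-th vertex. The isomorphism type is determined by a bounded multigraph and the arm lengths. Finally, an arm of length $n'$ can be traced from a given vertex in at most $d(d-1)^{n'-1}$ ways. ∎

For a set function $F$, write $\widehat F(K):=\sum_{S\subseteq K}(-1)^{|K\setminus S|}F(S)$ for its Möbius transform. The next lemma controls the marginal version of the expansion of Welling et al. (2012). It does not require the full series to converge absolutely.

**Lemma 2.4.** $\widehat M(K)=0$ unless $K$ is a core. If $|K|\le L$, then $\widehat M(K)\lesssim t^{|K|}$. Moreover,
$$m_i-\sum_{|K|\le L}\widehat M(K)\lesssim\kappa^L.$$

*Proof.* By (5), $\widehat M(K)=\sum_{A:\,\bigcup A=K}\widehat\Phi(A)$, and a union of lassos is a core.

Let $\Lambda$ be the set of lassos of length at most $L$. For disjoint $A,A'\subseteq\Lambda$, consider the mixed difference
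$$\Delta_A\Phi(A'):=\sum_{A''\subseteq A'}\widehat\Phi(A\cup A'').$$
We claim that
$$\Delta_A\Phi(A')\lesssim t^{|\bigcup A|}\qquad\text{whenever }\big|\textstyle\bigcup A\big|\le2L. \tag{6}$$

Here $|A|$ is bounded, by Lemma 2.3. The difference is an integral, over a bounded box, of the mixed derivative of the root magnetization with respect to the messages sent by the leaves in $A$. Expand this derivative by the chain rule, from the root downwards. A term is specified by a way of successively splitting $A$ into singletons, together with the places where the splits occur. So there are at most $CL^{|A|}$ terms.

Let $T_A$ be the subtree spanned by the root and $A$. In each term, every edge of $T_A$ other than the leaf edges contributes at least one derivative of $f_e$. Fewer than $|A|$ factors are derivatives of order above one. Each term is thus at most $Ct^{|T_A|}$. As $T_A$ maps onto $\bigcup A$, this proves (6). Taking $A'=\emptyset$ gives the bound on $\widehat M(K)$.

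Lassos longer than $L$ contribute $|m_i-\Phi(\Lambda)|\le C\kappa^L$. Now order $\Lambda$. Every subset whose union has more than $L$ edges has a shortest initial segment $A$ with this property. Grouping subsets by that segment gives
$$\Phi(\Lambda)-\sum_{|K|\le L}\widehat M(K)=\sum_A\Delta_A\Phi(\{p\in\Lambda:p>\max A\}).$$
Each $A$ on the right has $L<|\bigcup A|\le2L$. By (6) and Lemma 2.3, the sum is $\lesssim\kappa^L$. ∎

We also need to bound subgraphs with several loops in terms of $\varepsilon$ alone. The proof is a rooted form of Shearer's entropy argument (Chung et al., 1986).

**Lemma 2.5.** Let $K$ be a connected rooted graph of bounded degree with at most $L$ edges. Suppose that $r\le4$ cycles of $K$, repetitions allowed, cover each edge at most twice. Let $\mathcal X$ be a set of homomorphisms $K\to G$ that send the root to a given vertex and are locally injective, except possibly at one given vertex $z$. Then $|\mathcal X|\,t^{|K|}\lesssim\varepsilon^{r/2}$.

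*Proof.* Order and orient the edges so that the tail of each edge is the root or lies on an earlier edge. Let $X$ be uniform on $\mathcal X$, and let $X_e$ be the image of $e$. Put
$$\delta_e:=\log(1/t)-\mathrm{Ent}(X_e\mid\text{images of earlier edges}).$$
Then $\log(|\mathcal X|t^{|K|})=-\sum_e\delta_e$. Apart from the first edge and the edges with tail $z$, there are at most $d-1<1/t$ choices for $X_e$, so $\delta_e\ge0$. The boundedly many exceptions have $\delta_e\ge-\log d$.

Let $Y$ be a cycle of $K$ of length $n$, and let $v$ be the tail of its earliest edge. Conditioning reduces entropy, so the conditional entropies of the edges of $Y$ sum to at most $\mathrm{Ent}(X_Y\mid X_v)$.

The image of $Y$ is a closed walk that can backtrack only at $z$. It therefore contains a cycle of $G$ as a consecutive stretch, say of length $n'$. There are at most $n^2$ choices for the position and length of this stretch. Once one of its vertices is known, there are at most $2\varepsilon t^{-n'}$ choices for the stretch itself. The other steps allow at most $C(d-1)^{n-n'}$ choices in total. Given $X_v$, there are thus at most $Cn^2\varepsilon t^{-n}$ images, and
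$$\sum_{e\in Y}\delta_e\ge\log(1/\varepsilon)-C\log g.$$
Adding this over the $r$ cycles gives $2\sum_e\delta_e\ge r\log(1/\varepsilon)-C\log g$. ∎

We can take $r=2$ if $K$ contains a cycle, and $r=3$ if it contains a theta graph. We can take $r=4$ if it contains two edge-disjoint cycles, or a subdivision of $K_4$ (use the four triangles). Theta graphs are therefore the only obstacle between first-order corrections and the square.

### 2.5 A correction that squares the error

Let $B$ be the matrix on directed edges with $B_{u\to v,\,v\to w}=\rho_{vw}$ for $w\ne u$, and zero entries otherwise. Its absolute row sums are at most $\kappa$. Put $R:=\mathrm{diag}(\rho)(I-B)^{-1}$. The entry $R_{ee'}$ sums the product of the $\rho$'s over all non-backtracking walks with first edge $e$ and last edge $e'$. Define
$$\Psi_1:=-\tfrac12\log\det(I-B),\qquad
\Psi_2:=\frac1{12}\sum_{u,v}\gamma_u\gamma_v\sum R_{e_1e_1'}R_{e_2e_2'}R_{e_3e_3'}.$$
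The inner sum is over ordered triples of distinct edges $e_1,e_2,e_3$ leaving $u$, and of distinct edges $e_1',e_2',e_3'$ entering $v$.

> **Algorithm 1: ThetaBP**
>
> **Input:** a network. **Output:** estimates $Z^\Theta$ and $\{m_i^\Theta\}_{i\in V}$.
>
> 1. Run BP and compute $\rho$ and $\gamma$.
> 2. Compute $\Psi_1=\sum_n\mathrm{tr}(B^n)/2n$ and $R$ by repeated multiplication with $B$.
> 3. Set $\log Z^\Theta:=\log Z^{\rm BP}+\Psi_1+\Psi_2$.
> 4. Set $m_i^\Theta:=\partial\log Z^\Theta/\partial\theta_i$, using reverse-mode differentiation.

Since $B$ is sparse, each multiplication takes $O(N^2)$ operations, as does the evaluation of $\Psi_2$. All iterations converge geometrically. Reverse-mode differentiation gives all $N$ derivatives at a constant factor in cost (Baur and Strassen, 1983). Precision $\delta$ therefore takes $O(N^2\log(N/\delta))$ operations. Every array involved has at most two indices, and products of arrays use a third, so ThetaBP is a one-cavity method.

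**Theorem 2.6.** For every network on every graph $G$,
$$\max_i|m_i^\Theta-m_i|\lesssim\varepsilon^2,\qquad|\log Z^\Theta-\log Z|\lesssim N\varepsilon^2.$$
In particular, $\mathrm{Err}_\Theta(G)\lesssim\mathrm{Err}_{\rm BP}(G)^2$.

*Proof.* A *diagram* $\varphi$ is a locally injective homomorphism from a cycle or a theta graph into $G$. Its weight is the product of the $\rho$'s on its edges and the $\gamma$'s at its branch vertices. Then $\Psi:=\Psi_1+\Psi_2$ is a sum of diagram weights with coefficients at most one. The injective diagrams contribute exactly $w(H)$ for each cycle or theta subgraph $H$.

A weight is a function of the cavity fields on the edges of its diagram, because $h_u=h_{u\to v}+f_{uv}(h_{v\to u})$. By (2) and (3), the logarithmic derivatives of $\rho_e$ with respect to these fields are bounded. Also, $\gamma_u$ and its derivatives are $O(1/s_u)$, and (3) absorbs this factor into an incident edge. So a weight is at most $Ct^{|\varphi|}$, and its partial derivatives are at most $C|\varphi|t^{|\varphi|}$.

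Write $\partial_i$ for $\partial/\partial\theta_i$. By the BP equations, $\partial_ih_{u\to v}$ is a sum of products of $f'$ along non-backtracking walks from $i$ to $u$. Hence
$$\partial_i\Psi=\sum_{\varphi,\omega}c(\varphi,\omega),\qquad|c(\varphi,\omega)|\le C|\varphi|\,t^{|\varphi|+|\omega|}, \tag{7}$$
where $\omega$ ranges over non-backtracking walks from $i$ to a vertex of $\varphi$. The same formula, restricted to pairs contained in $S$, holds in the subnetwork $S$.

There are at most $n^C(d-1)^n$ pairs of total length $n$, so (7) is bounded. By (1), we may therefore assume that $g$ exceeds any given constant. Fix an integer $\nu$ with $\kappa^\nu\le t^2$ and put $L:=\nu g$. Then $\kappa^L\le\varepsilon^2$, and the terms of (7) of total length above $L$ contribute $\lesssim\varepsilon^2$.

*Step 1: non-injective diagrams.* Suppose that $|\varphi|\le L$ and that $\varphi$ identifies two vertices $p\ne q$. Merge them, and root the resulting graph at a vertex where $\omega$ ends. The induced map is locally injective except at the merged vertex.

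If the original graph is a cycle, or if $p$ and $q$ lie on the same one of the three paths (endpoints included), the new graph has two edge-disjoint cycles. Otherwise $p$ and $q$ are interior to the first two paths, say. Then the two cycles formed by the halves of those paths, and the two cycles through the third path, cover each edge twice.

In both cases Lemma 2.5 applies with $r=4$. There are $\lesssim1$ choices of graph, root, $p$ and $q$, and $\sum_\omega t^{|\omega|}\le C$. So the non-injective diagrams contribute $\lesssim\varepsilon^2$.

Let $W(S)$ be the sum of $w(H)$ over the cycle and theta subgraphs $H\subseteq S$. Put $M^\circ(S):=m_i^{\rm BP}+\partial_iW(S)$, with the derivative taken in the subnetwork $S$. We have shown that $m_i^\Theta-M^\circ(E)\lesssim\varepsilon^2$. Collecting the injective terms of (7) by their image gives
$$\widehat{M^\circ}(K)=\sum_{H\cup\omega=K}c(H,\omega)\qquad(K\ne\emptyset),$$
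and each such $K$ is a core.

*Step 2: thick cores.* If $i$ has degree one in a nonempty core, remove the arm that starts at $i$. Call the core *thin* if what remains is a cycle or a theta graph, and *thick* otherwise.

A thick core contains two edge-disjoint cycles or a subdivision of $K_4$. Indeed, if the remaining graph is not 2-connected, two of its end blocks contain cycles. If it is 2-connected, it contains a theta graph with one further ear. That ear either has both ends on one of the three paths, or completes a $K_4$.

By Lemmas 2.3 and 2.5, the sum of $t^{|K|}$ over thick cores with $|K|\le L$ is $\lesssim\varepsilon^2$. By Lemma 2.4, these cores are negligible in the expansion of $m_i$. Each contains $\lesssim1$ pairs $(H,\omega)$ of total length at most $L$, so they are also negligible in $M^\circ(E)$. Thus
$$|m_i-m_i^\Theta|\lesssim\varepsilon^2+\sum_{K\text{ thin},\ |K|\le L}\big|\widehat M(K)-\widehat{M^\circ}(K)\big|. \tag{8}$$

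*Step 3: thin cores.* If $S$ is contained in a thin core, its nonempty generalized loops are cycles or theta graphs, and there are at most four of them. The loop series (4) for this subnetwork therefore equals $1+W(S)$, where $|W(S)|\le Ct^g\le\frac12$. Differentiating its logarithm gives
$$M(S)-M^\circ(S)=\sum_{n\ge1}(-W(S))^n\,\partial_iW(S).$$
The Möbius transform at a thin core $K$ is then
$$\sum_{n\ge1}(-1)^n\sum_{H\cup\omega\cup H_1\cup\dots\cup H_n=K}c(H,\omega)\,w(H_1)\cdots w(H_n).$$
Every $H_j$ meets $H$, since $K$ is thin.

Let $\eta$ be the maximum over $v$ of $\sum|w(H)|$, taken over the cycle and theta subgraphs through $v$ with at most $L$ edges. Lemma 2.5 gives $\eta\lesssim\varepsilon$ and $\sum_{|H|\le L}\sum_\omega|c(H,\omega)|\lesssim\varepsilon$. For large $g$ we have $L\eta\le\frac12$, by (1). The sum in (8) is therefore
$$\lesssim\varepsilon\sum_{n\ge1}(L\eta)^n\lesssim\varepsilon^2.$$
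This proves the bound on the marginals.

*Step 4: the partition function.* Move every field away from zero by an amount $y\ge0$. Then $|\rho_e|\le Ce^{-2y}$ by (3). Each term of (7) has a factor $\rho_e$ that was not used to absorb a $\gamma$, so $|\partial_i\Psi|\le Ce^{-2y}$. Clearly also $|m_i-m_i^{\rm BP}|\le Ce^{-2y}$.

As $y\to\infty$, we have $\Psi\to0$ and $Z/Z^{\rm BP}\to1$, since $P$ and all beliefs concentrate on one configuration. Integrating over $y$ gives
$$|\log Z^\Theta-\log Z|\le N\int_0^\infty\min\{g^C\varepsilon^2,\;Ce^{-2y}\}\,dy\lesssim N\varepsilon^2.\qquad∎$$

By Lemma 2.5 with $r=3$, the terms of (7) that come from $\Psi_2$ total $\lesssim\varepsilon^{3/2}$. The same integration shows that the approximation $\log Z^{\rm BP}+\Psi_1$ of Mori and Tanaka (2012) has error $\lesssim N\varepsilon^{3/2}$.

### 2.6 Differences with Mooij and Kappen (2006)

LCBP estimates the cavity distribution of $i$ by running BP for each clamped state of $\partial i$. Write this distribution, up to normalization, as
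$$\exp\Big(\sum_{j\in\partial i}y_{ij}x_j+U_i(x_{\partial i})\Big),$$
where $U_i$ contains the interactions of order at least two. Let $Q_i$ be its product with the factors that involve $i$. The algorithm keeps each $U_i$ and adjusts $y$. It requires, for each ordered pair of neighbours $(i,j)$, that $Q_ie^{-J_{ij}x_ix_j}$ and $Q_je^{-J_{ij}x_ix_j}$ give the same marginal on $x_j$. It then reads $m_i$ from $Q_i$.

This procedure can miss the theta term.

**Proposition 2.7.** Let $G$ be the theta graph with three paths of even length $\ell$, so that $\varepsilon=3t^{2\ell}$. For large $\ell$, $\mathrm{Err}_{\rm LCBP}(G)\ge c\,\varepsilon^{3/2}$.

*Proof.* Take all $\tanh J_e=t$. Put field $1$ on the branch vertices $u,v$ and on the midpoint of the first path, and field zero elsewhere. Label the first path by consecutive integers, with midpoint $0$, and write $m:=\tanh1$.

The consistency equations have the form
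$$y_{ij}=\theta_j+\sum_{l\in\partial j\setminus i}f_{jl}(y_{jl})+r_{ij}(y,U).$$
Here $r_{ij}$ is a difference of logarithms of expectations of $e^{U_i}$ and $e^{U_j}$. It vanishes at $U=0$, and its first two derivatives are bounded uniformly in $y$. For small $U$ the equations are thus a contraction, whose solution is Lipschitz in $U$. The exact cavity distributions solve them. The exact $U_i$ tend to zero as $\ell\to\infty$, because the neighbours of $i$ are far apart in its cavity network.

A clamped cavity network is a forest unless $i$ has distance at least two from both $u$ and $v$. In that case it has one cycle $Y$, and BP misses the factor $1+w(Y)$. Summing out the stretches with zero field shows that $w(Y)=t^{2\ell}F(h,h')$. Here $h,h'$ are the fields at $u,v$, including the messages from the broken path, and $F$ is smooth uniformly in $\ell$. For $i$ on the first path, $F$ converges with its derivatives to $\cosh^{-2}h\,\cosh^{-2}h'$.

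The two clamped neighbours affect $h$ and $h'$ through paths of total length $\ell-2$. So BP underestimates their pair interaction by an amount $\delta_i=O(t^{3\ell})$, and
$$\delta_0=(4m^2(1-m^2)^2+o(1))\,t^{3\ell-2}.$$
By the Lipschitz property, on the first path we have
$$Q_i\propto P(x_{i-1},x_i,x_{i+1})\exp(a_ix_{i+1}+b_ix_{i-1}-\delta_ix_{i-1}x_{i+1}),$$
with $a_i,b_i=O(t^{3\ell})$ uniformly in $i$.

Fix $i\ge0$, delete the edge $(i,i+1)$, and let $\ell\to\infty$. Near this edge, the two sides become independent. The means tend to $mt^{|j|}$ for $j\le i$, and to zero for $j>i$. Linearizing the consistency equation for $x_{i+1}$ gives
$$a_i-\delta_imt^{|i-1|}=t\,\big(a_{i+1}-\delta_{i+1}mt^{i}\big)+o(t^{3\ell}).$$
Iterating and using the uniform bound yields $a_0=tm\delta_0+o(t^{3\ell})$. By symmetry, the same holds for $b_0$. In the limit, $x_0$ has covariance $t(1-m^2)$ with each of $x_{\pm1}$, and covariance zero with $x_{-1}x_1$. Hence
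$$m_0^{\rm LCBP}-m_0=(8m^3(1-m^2)^3+o(1))\,t^{3\ell}.\qquad∎$$

## 3. Limits of cavity methods

### 3.1 Two networks with the same cavities

We now show that the square cannot be improved. We use the gadgets of Cai, Fürer and Immerman (1992), stretched to have large girth. The link between these gadgets and treewidth is known (Dawar and Richerby, 2007). What we need in addition is that clamping whole Markov blankets does not help, and that the marginals differ at a controlled order.

**Theorem 3.1.** Fix a connected simple cubic graph $\Gamma$ with $n$ vertices and treewidth at least $k+2$. For every large $\ell$ there are two graphs of maximum degree three and girth $6\ell$, with loop mass of order $t^{6\ell}$, such that every $k$-cavity method has error at least $c\,\varepsilon^{n/2}$ on one of them.

*Proof.* Replace each vertex $v$ of $\Gamma$ by a *gadget*. It has six *ports* $(v,e,a)$, where $e$ is an edge at $v$ and $a\in\{0,1\}$. It has four *centres* $(v,\pi)$, where $\pi$ assigns bits of even sum to the three edges at $v$. Join $(v,\pi)$ to each port $(v,e,\pi_e)$ by a *long path* of length $\ell$. For each edge $e=uv$ and each $a$, join $(u,e,a)$ to $(v,e,a)$ by a single edge, a *link*.

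Call the result $G^0$. Let $G^v$ be the same graph, except that the centres of gadget $v$ have odd sum.

Two centres in one gadget agree in exactly one bit, and two gadgets share at most one edge of $\Gamma$. So every cycle uses at least six long paths. Each gadget contains a cycle of length $6\ell$, and the number of cycles does not depend on $\ell$. This gives the girth and the loop mass.

Put field $\tanh^{-1}\mu$ on the centres, with $0<\mu<1$, and field zero elsewhere. Take $\tanh J=t$ on all edges, except that the edge of a long path at a port $(v,e,a)$ has $\tanh J=y_{ve}t$. The numbers $y_{ve}\in(0,1]$ will be chosen below.

Flipping the bits of all edges along a path of $\Gamma$ from $v'$ to $v$ gives an isomorphism of networks $G^{v'}\to G^v$. It maps each gadget to itself. It fixes every site whose gadget is not on the path, including the variables in its blanket. Sites outside gadget $v$ are also naturally identified in $G^0$ and $G^v$.

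*The tables agree.* By the theorem of Seymour and Thomas (1993), treewidth at least $k+2$ implies the following. Every set $D$ of at most $k+2$ vertices can be assigned a component $\beta(D)$ of $\Gamma-D$, in such a way that $\beta(D')\subseteq\beta(D)$ whenever $D\subseteq D'$.

We claim that a table has the same entry in $G^0$ and $G^v$ whenever $v\in\beta(D)$, where $D$ is the set of gadgets containing the given sites. This is immediate for rule 1, and it is preserved by rules 2 and 3.

For rule 4, let $D$ now be the set of gadgets of the $k+1$ retained sites, and let $v\in\beta(D)$. For each vertex $u$ of $\Gamma$, choose $v_u\in\beta(D\cup\{u\})$. By induction, the sum over the sites of gadget $u$ is the same in $G^0$ and $G^{v_u}$. Flipping along a path from $v_u$ to $v$ inside $\beta(D)$ fixes the retained sites, so this sum is also the same in $G^v$. Summing over $u$ proves the claim.

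In particular, a $k$-cavity method returns the same total magnetization of the centres in $G^0$ and in $G^1:=G^v$, for any $v$.

*The marginals differ.* Put $\tau:=t^\ell$. By the high-temperature expansion, the partition function of $G^j$ is a common factor times a polynomial $Z_j(\tau,y,\mu)$ that does not depend on $\ell$. This polynomial sums over the sets of long paths and links that have even degree at each port. A long path has weight $\tau y_{ve}$, a link has weight $t$, and a centre of odd degree has weight $\mu$. We have $Z_j=1$ at $\tau=0$.

Consider the coefficient of $\tau^{3n}\prod_{v,e}y_{ve}$. It selects one long path for each pair $(v,e)$. Parity at the ports then forces exactly one link for each edge $e$, with some bit $a_e$. Given these bits, each of the three selected ports of a gadget chooses one of its two centres. There are two cases.

- If the bits have the parity of the gadget, one centre is joined to all three ports, and their other centres are distinct. The eight choices have total weight $4\mu+4\mu^3$.
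- Otherwise, three centres are each joined to two of the ports. The eight choices are the orientations of a triangle, and have total weight $6\mu+2\mu^3$.

The weight of gadget $v$ is thus $p+q\chi_v$, where $p:=5\mu+3\mu^3$, $q:=\mu^3-\mu$, and $\chi_v=1$ in the first case and $-1$ in the second. Expand $\prod_v(p+q\chi_v)$ and sum over the bits. Since $\Gamma$ is connected, only the empty product and the full product $\prod_v\chi_v=(-1)^j$ survive. The coefficient is therefore
$$(2t)^{3n/2}\big(p^n+(-1)^jq^n\big),$$
which differs for $j=0$ and $j=1$.

We can thus fix $y$ so that the lowest-order term of $Z_0-Z_1$ is $A(\mu)\tau^r$, with $r\le3n$ and $A$ a nonzero polynomial. At $\mu=1$ the centres impose no weight, and the sum factorizes over the edges of $\Gamma$ in the same way for both graphs. Hence $A(1)=0$, so we can fix $\mu\in(0,1)$ with $A'(\mu)\ne0$.

The exact total magnetizations of the centres now differ by
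$$(1-\mu^2)\,\frac{\partial}{\partial\mu}\log\frac{Z_0}{Z_1}=(1-\mu^2)A'(\mu)\tau^r+O(\tau^{r+1}).$$
For large $\ell$, this is at least $c\,t^{3n\ell}$ in absolute value. There are $4n$ centres, so the method errs by at least $c\,\varepsilon^{n/2}$ at some centre of one of the networks. ∎

### 3.2 Scaling with $k$

Let $\alpha_k$ be the supremum of the exponents $\alpha$ for which some $k$-cavity method has error $O(\varepsilon^\alpha)$ on all graphs. If every further cavity could square the error, $\alpha_k$ would grow like $2^k$.

**Theorem 3.2.** We have $\alpha_1=2$. For all $k\ge1$,
$$\frac{\log\kappa}{4\log t}\,(k-1)\le\alpha_k\le12k+C.$$

*Proof.* Theorem 2.6 gives $\alpha_1\ge2$. Theorem 3.1 with $\Gamma=K_4$, which has treewidth three, gives $\alpha_1\le2$.

For every large even $n$, there is a cubic graph on $n$ vertices with treewidth at least $n/24-1$ (Dvořák and Norin, 2016; see Kiefer and Neuen, 2024, Theorem 6.1). Applying Theorem 3.1 to a component of largest treewidth gives the upper bound.

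For the lower bound, fix $k$ and take $L:=\lfloor(k-1)g/4\rfloor$. By Lemma 2.4 and (1), the estimate $\sum_{|K|\le L}\widehat M(K)$ has the required error, up to logarithmic factors. It remains to show that this estimate is a table. The girth is a table, since it can be computed from non-backtracking walks using three indices.

Build a core $K$ from its root by adding paths. Each path starts with an unused edge at the part already built. It continues until it returns to that part or has $\lambda$ edges. If it does not return, call its last vertex a *generator*. There are at most $L/\lambda\le k-1$ generators. Every added path is the unique path of length at most $\lambda$ between its endpoints, so an embedding of $K$ is determined by the images of the root and the generators.

Fix such a construction for each isomorphism type, and hold these images in $k$ indices. With the other two indices, message passing computes distances from any vertex already located. It therefore locates all vertices of $K$ in turn. Whether they form an embedding is then a table. So is $\widehat M(K)$, which for $K\neq\emptyset$ depends only on the couplings and cavity fields on $K$. Sum over the generators, divide by the number of rooted automorphisms, and add over the types. ∎

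## 4. Discussion and conclusion

The square that Mooij and Kappen observed is the exact limit of what single cavities can provide in the worst case. Three graphs account for the exponents that we have met. A cycle gives the BP error $\varepsilon$. A theta graph gives $\varepsilon^{3/2}$, which LCBP can miss but which a one-cavity method can compute. A subdivided $K_4$ gives $\varepsilon^2$, which no one-cavity method can recover in general.

ThetaBP differs from LCBP in that it first corrects the partition function and then differentiates. A theta graph is thereby evaluated at its branch vertices, and its effect is passed on to all other variables. The method also supplies a corrected normalizing constant, which LCBP does not.

The results have a definite scope. They compare worst-case errors on each graph, since for a particular network the BP error can vanish by symmetry. They are informative when the girth is large, and the constants deteriorate as $\kappa\to1$. In particular, Proposition 2.7 does not contradict experiments on networks with short loops. We have not tested ThetaBP numerically. Theorem 3.1 does not cover methods that use the names of variables or random choices, such as the junction tree algorithm or sampling.

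The exact values of $\alpha_k$ for $k\ge2$ remain open. It would also be useful to extend Theorem 2.6 to larger alphabets and general factors, where Weitz's tree is not available in the form used here.
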